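# Curve Shortening and the Gathering Time of Random Rings and Discs of Bearing-Only Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the gathering rule of Bellaiche and Bruckstein, an agent that is not surrounded moves with the sum of the unit vectors toward its two extremal visible neighbors, and agents that collide merge. Their bound on the gathering time of $N$ agents whose convex hull has perimeter $L$ is asymptotically $NL/(4\pi^2)$, and the regular polygon attains it. We determine the gathering time of two kinds of random constellations, in probability as $N\to\infty$ with the visibility range fixed. If the agents are independent and uniform on the boundary of any convex body of area $A$ and perimeter $L$, their hull follows the Euclidean curve shortening flow, and they gather at time $(1+o(1))NA/(2\pi L)$. On a circle this is one half of the bound. If they are independent and uniform inside a disc, the hull stays asymptotically round, its radius obeys an explicit cubic law, and they gather in one third of the bound.

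## 1 Introduction

This paper is about how a randomly placed swarm gathers under the rule of Bellaiche and Bruckstein [1]. The agents are identical memoryless points in the plane, and each senses only the directions to the agents within distance $V$. If these directions fit in a sector of angle less than $\pi$, the agent's velocity is the sum of the two unit vectors bounding the smallest such sector. Otherwise it rests. Colliding agents continue as one.

By bounding a sum of cosines over the corners of the convex hull, [1] shows that a connected constellation of $N\ge7$ agents, with hull perimeter $L$, gathers by the time
$$T_{ub}=\frac{L}{2N(1-\cos(2\pi/N))}\sim\frac{NL}{4\pi^2}.$$
Equality holds when the agents are evenly spaced on a circle. We ask what happens when they are dropped on the same circle at random.

We shall prove that, for large $N$, they gather twice as fast. More generally, independent uniform agents on any closed convex curve reproduce the curve shortening flow, so their gathering time is the enclosed area multiplied by their line density and divided by $2\pi$. Independent uniform agents filling a disc gather three times as fast as the regular polygon.

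The informal reason is as follows. An agent on the hull moves at a speed close to its exterior angle. This angle is the curvature multiplied by the local mean spacing, which the agent cannot measure. Nearby angles equalize quickly, and nearby edges then lose length at the same absolute rate, whatever their lengths. Short edges disappear through collisions. Random gaps are exponentially distributed, and subtracting a constant from exponential variables leaves the survivors with their original law. The collisions therefore keep the mean spacing constant, and speed stays proportional to curvature.

We mention only the work closest to ours; see [2] for a survey of gathering. Gordon, Wagner and Bruckstein [3] introduced the constant-speed version of the rule, and Kempkes, Kling and Meyer auf der Heide [4] proved worst-case and competitive time bounds for that version. For the rule of [1] we know of no earlier time estimate beyond $T_{ub}$.

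Polygon evolutions designed to imitate the curve shortening flow of Gage and Hamilton [5, 6] were studied by Bruckstein, Sapiro and Shaked [7], Smith, Broucke and Francis [8], and Glickenstein and Liang [9]. These works keep the number of vertices fixed, whereas our limit is produced by the loss of vertices. Calder and Smart [10] showed that a different process on random points, convex hull peeling, converges to the affine curvature flow. Lazar and Pemantle [11] found a different deterministic coalescing system, on the line, that preserves the Poisson law up to scale.

Our proofs adapt three known ideas: the empty-interval method for coalescing particles [12], the chain rule for convex functionals [13], and the use of entropy production to establish local equilibrium [14].

## 2 The gathering time problem

The agents $P_1,\dots,P_N$ obey
$$\frac{dP_i}{dt}=u_i^++u_i^-, \tag{1}$$
where $u_i^\pm$ are the two extremal unit vectors described above, or zero if agent $i$ rests. We have set the speed constant $v_0$ of [1] to $1$. We write $CH(t)$ for the convex hull and $T_N$ for the gathering time.

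Let $\Omega$ be a convex body, that is, a compact convex set with nonempty interior. Let $A_0$, $L_0$ and $D$ be its area, perimeter and diameter. The *depth* of $x\in\Omega$ is $d(x)=\operatorname{dist}(x,\partial\Omega)$, and $d_H$ denotes Hausdorff distance. We consider two initial conditions.

- A **ring** consists of $N$ independent points, uniform with respect to arc length on $\partial\Omega$. We put $\rho=0$. Since times scale like lengths, we assume $L_0=1$ in proofs about rings.
- A **cloud** consists of $N$ independent uniform points in $\Omega$, which is now assumed strictly convex. We put $\rho=1/A_0$.

For clouds we use the uniform law of large numbers [15]: the fraction of the initial points lying in a convex set $C\subset\Omega$ tends to $\rho|C|$, uniformly over all such $C$. In both cases $CH(0)\to\Omega$ in probability.

### 2.1 Only the hull moves

Call the agents on the boundary of the hull its *vertices*, and number them counterclockwise. Edge $i$ runs from $P_i$ to $P_{i+1}$ and has length $l_i$ and unit direction $e_i$. The exterior angle at $P_i$ is $\kappa_i\ge0$.

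Consider the following *polygon motion*. The vertices obey $dP_i/dt=e_i-e_{i-1}$, and the other agents rest. When an edge vanishes, its ends merge. When an edge reaches a resting agent, it splits there into two edges. There are at most $2N$ such events, and between them the equations are smooth.

The velocity $e_i-e_{i-1}$ has component $1-\cos\kappa_i$ along each adjacent edge, directed into that edge, and inward normal component $\sin\kappa_i$. We use the slow time $\tau=t/N$, denote $d/d\tau$ by a prime, and put
$$K_\tau=CH(N\tau),\qquad a_i=Nl_i,\qquad k_i=N\sin\kappa_i,\qquad w_i=2N\sin(\kappa_i/2),$$
$$\bar k_i=\tfrac12(k_i+k_{i+1}),\qquad z_i=\tfrac12(w_i^2+w_{i+1}^2).$$
Note that $k_i\le w_i\le N\kappa_i\le\frac\pi2w_i$. Between events,
$$|P_i'|=w_i,\qquad a_i'=-z_i,\qquad \kappa_i'=\frac{k_{i+1}-k_i}{l_i}-\frac{k_i-k_{i-1}}{l_{i-1}}. \tag{2}$$

The last equation can be read as a linear system in the $\kappa_i$ with nonnegative off-diagonal coefficients. Hence the angles stay nonnegative, the polygon stays convex, and the sets $K_\tau$ decrease. Collinear constellations form an invariant set of the smooth equations, so the polygon can collapse to a segment only at a merger. After that its two ends move inward until they meet.

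**Theorem 2.1.1.** *Fix $V>0$. For a ring or a cloud, with probability tending to $1$, the polygon motion obeys (1) until the agents have gathered.*

*Proof.* With probability tending to $1$, all initial edges are shorter than $V/2$. For clouds this follows from strict convexity. Edges only shrink or split, so every vertex always sees the two adjacent vertices, and (1) assigns it the velocity $e_i-e_{i-1}$.

For a cloud we may also assume that every half-disc of radius $V/2$ contained in $\Omega$ has an initial agent in its interior. Take an interior agent $P$ and a closed half-disc of radius $V/2$ centered at $P$. If the half-disc lies in the interior of the hull, it contains another resting agent. If not, it meets an edge, and one end of that edge lies in the same closed half-plane, within distance $V$ of $P$. Thus $P$ is surrounded. ∎

Throughout, the motion of the swarm means this piecewise smooth solution. The perimeter $L$ and area $A$ of $K_\tau$ satisfy
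$$-L'=\frac1N\sum_i w_i^2\ge16,\qquad -A'=\sum_i l_i\bar k_i, \tag{3}$$
where the inequality follows from $\sum\kappa_i=2\pi$.

In a cloud, the history up to time $\tau$ does not depend on where the interior agents lie within $K_\tau$. Given that history, they are therefore independent and uniform in $K_\tau$. Let $N\rho_N(\tau)$ be their number per unit area. Then edge $i$ splits at scaled position $y\in[0,a_i]$ with stochastic intensity
$$\rho_N\Big(\big(1-\tfrac y{a_i}\big)k_i+\tfrac y{a_i}k_{i+1}\Big)\,dy\,d\tau. \tag{4}$$
For rings we put $\rho_N=0$.

### 2.2 Random spacings control the density of vertices

Fix $0<\varepsilon<A_0$, and let $\tau_*$ be the first time at which $A\le\varepsilon$. By (3), $\tau_*\le L_0/16$. For the analysis we freeze the motion at $\tau_*$. Up to that time, $\rho_N\to\rho$ uniformly, in probability. All the hulls contain a common disc of radius $r_0=\varepsilon/L_0$, because the inradius of a convex body is at least its area divided by its perimeter.

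Randomness will enter through countably many sequences of random variables: statistics of the initial sample, the moments in Appendix 1, and the martingales below. Each sequence either tends to zero in probability or is bounded in probability. On suitable events of probability arbitrarily close to $1$, all these convergences and bounds hold uniformly. To prove convergence in probability it is therefore enough to pick one outcome from these events for each $N$, and to identify all subsequential limits. We do this from now on.

Put $\tau_0=0$ for rings. For clouds let $\tau_0>0$ be a small rational number, which will tend to zero after $N\to\infty$. Set $I=[\tau_0,\tau_*]$. Constants $C$ may depend on $\Omega$, $\varepsilon$, $\tau_0$ and the chosen events, but not on $N$. The following bounds are proved in Appendix 1.

**Lemma 1.** *For clouds, $\lim_{\tau_0\to0}\limsup_N d_H(\Omega,K_{\tau_0})=0$, so we may take $\tau_0<\liminf_N\tau_*$. In both cases, for large $N$, $\tau\in I$ and $0<h\le\frac12$,*
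$$\frac1N\sum_i a_i^2\le C,\qquad d_H(K_\tau,K_{\tau+h})\le\omega(h):=C\sqrt{h\log(1/h)}.$$

By the Arzelà–Ascoli theorem we may pass to a subsequence along which $\tau_*\to\tau_1$ and $K_\tau\to\bar K_\tau$ uniformly. The family $\bar K_\tau$ is continuous and decreasing, with $\bar K_0=\Omega$ and $|\bar K_{\tau_1}|=\varepsilon$.

At time $\tau_0$, cut the boundary at vertices into $O(\sqrt N)$ *blocks*, each of length at most $3\delta$, where $\delta=\delta_N\to0$.

- For rings take $\delta=N^{-1/2}$, and let each block have between $\sqrt N$ and $2\sqrt N$ consecutive edges.
- For clouds take a deterministic $\delta\ge N^{-1/2}$ that exceeds all initial edge lengths with probability tending to $1$. Use blocks of length between $\delta$ and $3\delta$.

The two parts of a split edge stay in the same block, so block lengths decrease. We write $i\in B$ when edge $i$ belongs to block $B$. With $M=\delta^{-1/4}$, define
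$$\ell_B=\sum_{i\in B}l_i,\qquad n_B=\frac{\#\{i\in B\}}N,\qquad v_B=\min_{i\in B}\min(k_i,k_{i+1},M).$$
An empty block has $v_B=0$. The next lemma says that the vertices of a block move at nearly the common speed $v_B$. It is proved in Appendices 2 and 3.

**Lemma 2.** *As $N\to\infty$,*
$$\int_I\frac1N\sum_B\sum_{i\in B}\Big[(N\kappa_i-v_B)^2+(N\kappa_{i+1}-v_B)^2\Big]d\tau\to0.$$

By the Cauchy–Schwarz inequality, (3) and Lemma 1, the following integral of three nonnegative terms tends to zero:
$$\int_I\sum_B\sum_{i\in B}\Big[\frac{z_i-v_B^2}N+l_i(w_i+w_{i+1}-2v_B)+\Big(\kappa_i-\frac{v_B}N\Big)\Big]d\tau\to0. \tag{5}$$
Also $v_B^2\le z_i=-a_i'$, and splitting lowers $\sum a_i^2$. Therefore
$$\int_I\sum_Bv_B^2n_B\,d\tau\le L_0,\qquad \int_I\sum_Bv_B^2\ell_B\,d\tau\le C. \tag{6}$$

We shall compare the density $n_B/\ell_B$ with
$$\lambda_B(\tau)=1\quad\text{(rings)},\qquad \lambda_B(\tau)=\rho\int_{\tau_0}^\tau v_B\,d\sigma\quad\text{(clouds)}.$$
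These numbers are bounded. Indeed, a vertex moves along an inward normal of the hull, so $(|P_i-x_0|^2)'\le-2r_0w_i$, where $x_0$ is the center of the common disc. Thus no agent travels farther than $D^2/(2r_0)$.

**Theorem 2.2.1.** *Let $\nu=0$ for rings and $\nu=\limsup_N\sum_Bn_B(\tau_0)$ for clouds. In the setting above,*
$$\int_I\sum_Bv_B(\lambda_B\ell_B-n_B)_+\,d\tau\to0,\qquad \limsup_N\int_I\sum_Bv_B(n_B-\lambda_B\ell_B)_+\,d\tau\le L_0\sqrt\nu.$$

For clouds, Lemma 1 and the uniform law of large numbers show that $\nu\to0$ as $\tau_0\to0$.

*Proof.* Define the empty-interval function of a block, and the nominal length lost by each of its edges, by
$$W_B(b,\tau)=\frac1N\sum_{i\in B}(a_i-b)_+\quad(b\ge0),\qquad S_B(\tau)=\int_{\tau_0}^\tau v_B^2\,d\sigma.$$
For $c\ge S_B(\tau)$ put $U_B(c,\tau)=W_B(c-S_B(\tau),\tau)$.

We first find an equation for $U_B$. Fix a rational $c>0$ and write $b=c-S_B(\tau)$. Between events,
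$$U_B'=\frac1N\sum_{i\in B,\ a_i>b}(v_B^2-z_i).$$
Mergers do not change $U_B$. Splitting an edge of scaled length $a$ at $y$ lowers $NU_B$ by
$$j(y)=(a-b)_+-(y-b)_+-(a-y-b)_+\in[0,c].$$
Here $j(y)=j(a-y)$ and $\int_0^aj=b(a-b)_+$. By (4), the compensator of these losses in $U_B$ has rate
$$\frac{\rho_Nb}N\sum_{i\in B}\bar k_i(a_i-b)_+.$$

There are at most $N$ jumps in total, each of size at most $c/N$. The quadratic variations of the compensated martingales, summed over blocks, are thus at most $c^2/N$. By Doob's inequality and Cauchy–Schwarz, the sum of their $O(\sqrt N)$ suprema has expectation $O(cN^{-1/4})$. Using (5) to replace $\bar k_i$ by $v_B$ and to discard the drift between events, we obtain
$$U_B(c,\tau)=U_B(c,\tau_0)-\rho\int_{\tau_0}^\tau v_B\,(c-S_B)\,U_B\,d\sigma+R_B(\tau),\qquad\sum_B\sup|R_B|\to0. \tag{7}$$
The suprema are over the times in $I$ at which $S_B\le c$.

For a cloud, define
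$$\tilde U_B(c,\tau)=U_B(c,\tau_0)\exp\Big(-\rho\int_{\tau_0}^\tau v_B\,(c-S_B)\,d\sigma\Big).$$
The damping coefficient in (7) is nonnegative, so $|U_B-\tilde U_B|\le2\sup|R_B|$.

For a ring, define $\tilde U_B(c,\tau)=n_B(0)e^{-c}$. The initial arcs between agents are distributed as $E_i/\sum_jE_j$, with independent standard exponentials $E_i$. Their total excess over the chords is $L_0-L(0)\to0$. Since $\mathbb E(E_i-c)_+=e^{-c}$, the law of large numbers gives $\sum_B|U_B(c,0)-\tilde U_B(c,0)|\to0$.

In both cases, then, $\sum_B\sup|U_B-\tilde U_B|\to0$ for every rational $c$. Both functions decrease in $c$, and $U_B$ is $n_B$-Lipschitz in $c$, with $\sum n_B\le1$. Bracketing $c$ by the points of a fine rational grid, we get for fixed $b>0$ and rational $c_0>0$
$$\sup_{\tau\in I}\sum_{B:\,S_B\le c_0}\big|W_B(b,\tau)-\tilde U_B(S_B+b,\tau)\big|\to0. \tag{8}$$

The other blocks are short. When $S_B$ reaches $c_0$ we have $\ell_B=U_B(c_0,\tau)$, and afterwards $\ell_B$ decreases. By (7) and Lemma 1, their total length is at most
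$$\frac1N\sum_i(a_i(\tau_0)-c_0)_++o(1)\le C/c_0+o(1). \tag{9}$$

Now fix $b\in(0,1)$ and consider
$$X_B=\frac{e^{-b\lambda_B}W_B(b,\tau)-W_B(2b,\tau)}b.$$
We have $|X_B|\le\ell_B/b$ and $X_B\le n_B$. Replacing $W_B$ by its approximation in (8) turns $X_B$ into $0$ for a ring, and into a number in $[0,n_B(\tau_0)]$ for a cloud. Using (9) and letting $c_0\to\infty$, we find
$$\sup_I\sum_B(X_B)_-\to0,\qquad\limsup_N\,\sup_I\sum_B(X_B)_+\le\nu.$$
Cauchy–Schwarz and (6) now give the two assertions with $X_B$ in place of $n_B-\lambda_B\ell_B$.

The difference between these two quantities is
$$n_B-\lambda_B\ell_B-X_B=\Big[n_B-\frac{W_B(b)-W_B(2b)}b\Big]-\Big[\lambda_B\ell_B-\frac{1-e^{-b\lambda_B}}bW_B(b)\Big].$$
The second bracket lies in $[0,Cb(n_B+\ell_B)]$, so by (6) it contributes $O(b)$ to the integrals. The first lies between $0$ and $\frac1N\#\{i\in B:a_i\le2b\}$. At most $2N$ edges ever exist, and each satisfies $\int z_i\mathbf 1_{a_i\le2b}\,d\tau\le2b$ over its lifetime. Hence
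$$\int_I\frac1N\sum_B\sum_{i\in B}v_B\mathbf 1_{a_i\le2b}\,d\tau\le\sqrt{4b\,\tau_*}.$$
Letting $N\to\infty$ and then $b\to0$ finishes the proof. ∎

To use this theorem geometrically, let $\Theta_K$ be the curvature measure of a convex body $K$. It is carried by $\partial K$, has mass $2\pi$, is locally determined, and is weakly continuous under Hausdorff convergence [16, Section 4.2]. For a polygon it is $\sum\kappa_i\delta_{P_i}$, and for a smooth curve it is curvature times arc length.

Let $\psi$ be continuous, and let $\psi_B$ be its value at the first vertex of $B$. The normal speed on edge $i$ interpolates between $k_i$ and $k_{i+1}$. So (5) gives, for $\tau_0\le s<\tau_1$,
$$\begin{aligned}\int_{K_{\tau_0}\setminus K_s}\psi\,dx&=\int_{\tau_0}^s\sum_B\psi_Bv_B\ell_B\,d\tau+o(1),\\ \int_{\tau_0}^s\!\int\psi\,d\Theta_{K_\tau}\,d\tau&=\int_{\tau_0}^s\sum_B\psi_Bv_Bn_B\,d\tau+o(1).\end{aligned} \tag{10}$$

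### 2.3 A random ring follows the curve shortening flow

Under the curve shortening flow, a smooth closed convex curve of positive curvature moves inward with speed equal to its curvature. It keeps positive curvature, loses area at rate $2\pi$, and shrinks to a point [6]. Its ratio $L^2/A$ does not increase [5].

For a general convex body $\Omega$ and $\tau<A_0/(2\pi)$, let $\Omega_\tau$ be the closure of the union of the time-$\tau$ evolutions of all smooth, positively curved bodies contained in $\Omega$. If $\Omega$ is itself such a body, this is the usual flow. By approximation, $\Omega_\tau$ has area $A_0-2\pi\tau$ and perimeter at most $L_0\sqrt{|\Omega_\tau|/A_0}$. It thus shrinks to a point, which we take as $\Omega_\tau$ for $\tau\ge A_0/(2\pi)$.

**Theorem 2.3.1.** *For a ring on any convex body $\Omega$ and any fixed $V>0$, in probability,*
$$\sup_{\tau\ge0}d_H\big(CH(N\tau/L_0),\Omega_\tau\big)\to0,\qquad\frac{T_N}N\to\frac{A_0}{2\pi L_0}.$$
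*In particular, the meeting point converges to the extinction point of the flow.*

*Proof.* Recall that $L_0=1$. By Theorem 2.2.1, the two right-hand sides in (10) differ by $o(1)$. In the limit we obtain the identity of measures
$$dx\big|_{\Omega\setminus\bar K_s}=\int_0^s\Theta_{\bar K_\tau}\,d\tau,\qquad s<\tau_1. \tag{11}$$
In particular $|\bar K_s|=A_0-2\pi s$, and $\tau_1=(A_0-\varepsilon)/(2\pi)$. We identify $\bar K$ by a comparison principle, proved in Appendix 4.

**Lemma 3.** *Let $m$ be a measure on $\Omega$ with a continuous density that is positive in the interior. Let $(\bar K_\tau)_{0\le\tau\le\tau_1}$ and $(G_\tau)_{0\le\tau<\tau_2}$ be continuous decreasing families of convex bodies, with $G_0\subset\bar K_0=\Omega$. Suppose that each $G_\tau$ lies in the interior of all earlier ones, and that*
$$m\big|_{\Omega\setminus\bar K_s}\le\int_0^s\Theta_{\bar K_\tau}d\tau\quad(s<\tau_1),\qquad m\big|_{G_0\setminus G_s}=\int_0^s\Theta_{G_\tau}d\tau\quad(s<\tau_2).$$
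*Then $G_s\subset\bar K_s$ for all $s<\min(\tau_1,\tau_2)$.*

Take $m=dx$, and let $G$ be any smooth convex curve shortening flow starting inside $\Omega$. Then $G_s\subset\bar K_s$, and $|\bar K_s\setminus G_s|=|\Omega\setminus G_0|$ can be made arbitrarily small. Hence $\bar K_s=\Omega_s$ on $[0,\tau_1]$.

Finally, release the motion at $\tau_*$. The perimeter at that moment is at most $\sqrt{\varepsilon/A_0}+o(1)$. By (3), the remaining slow time is $O(\sqrt\varepsilon)+o(1)$. All later hulls, and all later $\Omega_\tau$, lie within $O(\sqrt\varepsilon)+o(1)$ of the extinction point. Since $\varepsilon$ was arbitrary, both claims follow. ∎

### 2.4 A random disc gathers in one third of the worst-case time

Define $r(\tau)\in[0,1]$ by
$$(1-r)^2(1+2r)=6\pi\tau\qquad\Big(0\le\tau\le\frac1{6\pi}\Big), \tag{12}$$
and put $r=0$ afterwards. Before extinction this says that $r(1-r)r'=-\pi$. Let $\mathbb D_r$ be the closed disc of radius $r$ about the origin.

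**Theorem 2.4.1.** *For a cloud in $\mathbb D_R$ and any fixed $V>0$, in probability,*
$$\sup_{\tau\ge0}d_H\big(CH(NR\tau),\mathbb D_{Rr(\tau)}\big)\to0,\qquad\frac{T_N}N\to\frac R{6\pi}.$$

*Proof.* We begin with an inequality that holds for every cloud:
$$\rho\,d(x)\,dx\big|_{\Omega\setminus\bar K_s}\le\int_0^s\Theta_{\bar K_\tau}\,d\tau,\qquad s<\tau_1. \tag{13}$$

Choose $d_0>\limsup_Nd_H(\Omega,K_{\tau_0})$. For large $N$, all of $\partial K_{\tau_0}$ has depth at most $d_0$. Trace each point of $\partial K_\tau$ back to time $\tau_0$ by keeping its relative position on its edge, and passing to the parent edge at a split. On an edge $i\in B$, its speed is at most $v_B+(w_i+w_{i+1}-2v_B)$.

Edges only shrink, so tracing back to an earlier time carries arc length on $\partial K_\tau$ to a measure bounded by arc length at that time. Integrating the speed bound over $\partial K_\tau$ and using (5), we get
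$$\sup_I\sum_B\ell_Bf_B\to0,\qquad f_B=\big(\rho(d_B-d_0)-\lambda_B\big)_+\le\rho D,$$
where $d_B$ is the depth of the first vertex of $B$. By (6) and Cauchy–Schwarz, $\int_I\sum v_B\ell_Bf_B\,d\tau\to0$.

Combine this with (10) and the first assertion of Theorem 2.2.1. For continuous $\psi\ge0$ we obtain
$$\int_{\bar K_{\tau_0}\setminus\bar K_s}\rho\,(d(x)-d_0)\,\psi\,dx\le\int_{\tau_0}^s\!\int\psi\,d\Theta_{\bar K_\tau}\,d\tau.$$
By Lemma 1 we may let $\tau_0$ and $d_0$ tend to zero, which proves (13).

Now take $\Omega=\mathbb D_1$, so that $\rho=1/\pi$. By (12), the discs $\mathbb D_{r(\tau)}$ satisfy (13) with equality. Lemma 3 gives
$$\mathbb D_{r(\tau)}\subset\bar K_\tau\qquad\text{for }\tau<\min\big(\tau_1,\tfrac1{6\pi}\big). \tag{14}$$
We prove equality by bounding the perimeter $\bar L$ of $\bar K$ from above.

For the polygon, put
$$Z=\sum_B\lambda_B\ell_B,\qquad\vartheta=\sum_Bv_B\min(n_B,\lambda_B\ell_B)\le2\pi.$$
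Since $\vartheta\le\sum v_B\sqrt{n_B\lambda_B\ell_B}$, two applications of Cauchy–Schwarz give
$$\vartheta^2\le-L'Z,\qquad\vartheta^2\le L\sum_B\lambda_Bv_B^2n_B. \tag{15}$$
The function $Z$ is continuous across events and vanishes at $\tau_0$. From $\lambda_B'=\rho v_B$ and $\ell_B'\le-v_B^2n_B$ we get
$$Z'\le-\rho A'-\vartheta^2/L. \tag{16}$$

By (5) and Theorem 2.2.1, $\limsup_N\int_I(2\pi-\vartheta)\,d\tau\le L_0\sqrt\nu$. We can thus let $N\to\infty$ and $\tau_0\to0$ along a diagonal subsequence on which $\vartheta\to2\pi$ almost everywhere in $(0,\tau_1)$.

Work on an interval $[0,s]$ in the range of (14), and put
$$\Delta(\tau)=\max_{\sigma\le\tau}\big(\bar L(\sigma)-2\pi r(\sigma)\big)\ge0,\qquad Y=2r(1-r).$$
From (12),
$$Y(\tau)=1-r^2-\int_0^\tau\frac{2\pi}r\,d\sigma,\qquad2\pi(1-r)=\int_0^\tau\frac{4\pi^2}Y\,d\sigma,\qquad Y^2\ge8\pi r^2\tau.$$
Integrating (16) and using (14), we find
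$$\limsup Z(\tau)\le1-r^2-\int_0^\tau\frac{4\pi^2}{\bar L}\,d\sigma\le Y(\tau)+C\tau\Delta(\tau),$$
where $C$ now depends only on $s$. The first inequality of (15) and Fatou's lemma then yield
$$\bar L(\tau)-2\pi r(\tau)\le4\pi^2\int_0^\tau\Big(\frac1Y-\frac1{Y+C\sigma\Delta}\Big)d\sigma\le C'\int_0^\tau\Delta\,d\sigma.$$
Gronwall's inequality gives $\Delta=0$. Nested convex bodies of equal perimeter coincide, so (14) is an equality.

Since $|\bar K_\tau|\ge\varepsilon$, it follows that $\tau_1<1/(6\pi)$ and $\pi r(\tau_1)^2=\varepsilon$. We conclude as in the last paragraph of the proof of Theorem 2.3.1, and rescale to radius $R$. ∎

## 3 Generalizations

For rings, visibility was used only to ensure that adjacent agents see each other. The longest initial gap is at most $2L_0(\log N)/N$ with probability tending to $1$. Theorem 2.3.1 therefore also holds for a range that shrinks with $N$, provided $V\ge2L_0(\log N)/N$.

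For clouds of other shapes we obtain a lower bound.

**Theorem 3.1.** *Consider a cloud in a strictly convex body $\Omega$, with $V>0$ fixed. Let $\bar d=A_0^{-1}\int_\Omega d(x)\,dx$ be the mean distance to the boundary. For every $\eta>0$, with probability tending to $1$,*
$$T_N\ge\Big(\frac{\bar d}{2\pi}-\eta\Big)N.$$
*The constant $1/(2\pi)$ cannot be increased.*

*Proof.* Take total masses in (13) and let $s\to\tau_1$. This gives $2\pi\tau_1\ge\bar d-\rho D\varepsilon$, and $\varepsilon$ is arbitrary. For a disc $\bar d=R/3$, so Theorem 2.4.1 shows that the bound is attained. ∎

## 4 Examples

The table lists the limit of $T_N/T_{ub}$ for several constellations. The first row is from [1], and the others follow from Theorems 2.3.1 and 2.4.1.

| Initial constellation | Limit of $T_N/T_{ub}$ |
|---|---|
| Regular polygon | $1$ |
| Ring on a circle | $1/2$ |
| Ring on a square | $\pi/8$ |
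| Ring on a convex body | $2\pi A_0/L_0^2$ |
| Cloud in a disc | $1/3$ |

By the isoperimetric inequality, the circle is asymptotically the slowest ring of a given perimeter. At the other extreme, a ring on an $a\times b$ rectangle has
$$\frac{T_N}N\to\frac{ab}{4\pi(a+b)}<\frac b{4\pi}.$$
This limit stays bounded however long the rectangle is, while the limit of $T_{ub}/N$ grows linearly in $a$.

## 5 Concluding remarks

In [1], merging is a convention that lets the motion continue past a collision. For the random swarms studied here it determines the law of motion. Evenly spaced agents and randomly spaced agents on a circle have the same limiting density, yet their gathering times differ by a factor of two. Hence no continuum model whose initial data is the density alone can describe this rule for all constellations.

Our arguments give no rate of convergence. We have also not identified the limit for clouds other than the disc. Theorem 2.2.1 suggests that each boundary point then moves with its curvature divided by $\rho$ times the distance it has already travelled. Existence and uniqueness for this flow with memory are left open.

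## Appendix 1: Proof of Lemma 1

**Fact 1.** *There are $\beta,C>0$ such that, on $[0,\tau_*]$ and for large $N$,*
$$\frac1N\sum_i a_ie^{\beta a_i}\le C. \tag{17}$$
*For a ring the sum is over all edges. For a cloud it is over the edges containing a point of depth at least $p$, for any fixed rational $p>0$, and the constants depend on $p$.*

*Proof.* For a ring, $a_i\le NE_i/\sum_jE_j$ at all times. The law of large numbers gives (17) with $\beta=1/4$.

For a cloud, let $y_i$ be the maximum of $(d(x)-p/2)_+$ over edge $i$. With probability tending to $1$, all the $y_i$ vanish initially. The hull contains a disc of radius $r_0$, so $\cos(\kappa_i/2)\ge r_0/D$. Hence $y_i'\le\max(w_i,w_{i+1})\le C_1\bar k_i$, with $C_1=2D/r_0$. Put
$$\gamma=\frac\rho{16C_1},\qquad\zeta_i=\gamma a_iy_i,\qquad\Phi=\frac1N\sum_i a_iy_ie^{\zeta_i}.$$
Stop the process if $\rho_N<\rho/2$, an event whose probability before $\tau_*$ tends to zero.

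Between events, the $i$-th term of the sum grows at rate at most $C_1\bar k_ia_i(1+\zeta_i)e^{\zeta_i}$. Splitting in proportions $u$ and $1-u$ multiplies it by at most
$$ue^{-(1-u)\zeta_i}+(1-u)e^{-u\zeta_i}\le1.$$
If $\zeta_i\ge1$, this symmetric function of $u$ has mean at most $2/e<3/4$. By (4), splitting then gives a negative drift of size at least $\rho\bar k_ia_i\zeta_ie^{\zeta_i}/(8\gamma)$, which cancels the growth. If $\zeta_i<1$, the growth is at most $2eC_1\bar k_ia_i$.

By (3), $\Phi+2eC_1A$ is therefore a nonnegative supermartingale. The maximal inequality shows that $\sup\Phi$ is bounded in probability. The edges in (17) have $y_i\ge p/2$, so the claim holds with $\beta=\gamma p/2$. ∎

Consider the area swept, during a time $h$, by the edges counted in (17). Those with $a_i\le\alpha$ sweep at most $2\pi\alpha h$, because $\sum\bar k_i\le2\pi N$. By Cauchy–Schwarz, (3) and (17), the others sweep at most
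$$\Big(\int\frac1N\sum\bar k_i^2\,d\tau\Big)^{1/2}\Big(\int\frac1N\sum a_i^2\mathbf 1_{a_i>\alpha}\,d\tau\Big)^{1/2}\le C\sqrt h\,e^{-\beta\alpha/4}.$$
Taking $\alpha=(2/\beta)\log(1/h)$ bounds the total by $Ch\log(1/h)$.

Area controls distance. Let $K'\subset K\subset\Omega$ be convex bodies with $|K|\ge\varepsilon$, and let $P\in K$ be at distance $y=d_H(K,K')$ from $K'$. The copy of $K$ scaled by $y/D$ about $P$ lies in $K$, and its interior misses $K'$. Thus
$$\varepsilon\,d_H(K,K')^2\le D^2|K\setminus K'|. \tag{18}$$
This proves Lemma 1 for rings.

For a cloud, the points of depth less than $p$ have area at most $L_0p$. Therefore
$$|K_0\setminus K_h|\le L_0p+C_p\,h\log(1/h).$$
Letting $N\to\infty$, $h\to0$ and $p\to0$ in this order, and using (18), proves the first assertion of the lemma. The remaining assertions follow from the next fact, which shows that (17) covers all edges during $I$.

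**Fact 2.** *For a cloud and $0<\tau_0<\liminf\tau_*$, there is $p>0$ such that every point of $K_{\tau_0}$ has depth at least $p$, for all large $N$.*

*Proof.* Let $h_K$ denote the support function of $K$. Fix a unit vector $\xi$ and $0<q\le r_0$. Put $c=h_\Omega(\xi)-q$ and
$$\Psi=\frac1N\sum_j(P_j\cdot\xi-c)_+,\qquad y(\tau)=(h_{K_\tau}(\xi)-c)_+\le q,$$
where the sum is over all distinct agents. Mergers do not increase $\Psi$. For large $N$ we have $\Psi(0)\le2\rho Dq^2$, uniformly in $\xi$.

Suppose $y>0$. The velocities of the vertices above the level $c$ telescope, so $\Psi'=(e_{out}-e_{in})\cdot\xi$. Here $e_{in}$ and $e_{out}$ are the directions of the edges entering and leaving the cap, and $e_{out}\cdot\xi\le0$.

The hull has width at least $2r_0$, so it extends at least $y$ on both sides of the level $c$. Along the ascending part of the boundary, $e_i\cdot\xi$ first increases and then decreases. Hence $e_{in}\cdot\xi$ dominates either all the earlier values or all the later ones. In both cases $e_{in}\cdot\xi\ge y/L_0$.

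Thus $\Psi'\le-y/L_0$. Since $y$ is nonincreasing,
$$y(\tau_0)\le2\rho DL_0q^2/\tau_0\le q/2$$
for small $q$. This holds for all $\xi$, so $p=q/2$ works. ∎

## Appendix 2: Fast vertices remove little perimeter

Angles add up at mergers, so they satisfy no maximum principle. The following fact serves as a substitute.

**Fact 3.** *If $M=M_N\to\infty$, then $\int_I\frac1N\sum_i w_i^2\mathbf 1_{w_i>M}\,d\tau\to0$.*

*Proof.* Give the agents permanent labels. At a merger keep one label and retire the others. Let $w_j$ be the speed of agent $j$, set to zero after its retirement and after $\tau_*$. Write
$$\langle f\rangle=\frac1N\sum_j\int_If_j\,d\tau,\qquad\hat w_j(\tau)=\frac1h\int_\tau^{\tau+h}w_j\,d\sigma.$$
Then $\langle\hat w^2\rangle\le\langle w^2\rangle=L(\tau_0)-L(\tau_*)\le L_0$.

We first choose $h$. Let $\eta>0$ be small and put $g(R)=\langle(w-R)_+\rangle$. We have $\int_0^\infty g\le L_0/2$, while $\int^\infty dR/(R\log R)$ diverges. So there is $R_1$, independent of $N$, such that some $R\in[1/\eta,R_1]$ satisfies $g(R)\le\eta/(R\log R)$. Put $h=\eta/(R^2\log R)$. Then $1/h\le R^4$, and
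$$g(R)\le Rh,\qquad\omega(h)\le R\,\omega(h)\le C\sqrt\eta. \tag{19}$$

The perimeter of a convex body is the integral of its support function over the unit circle. The integral of the unit vector over the normal arc of vertex $j$ has length $w_j/N$. Comparing each vertex with its nearest point in $K_{\tau+h}$, we get
$$L(\tau)-L(\tau+h)\le\frac1N\sum_jw_j(\tau)\operatorname{dist}(P_j(\tau),K_{\tau+h}). \tag{20}$$

Divide by $h$ and integrate over $I$. Since the motion is frozen at $\tau_*$, the left side becomes
$$\frac1h\int_{\tau_0}^{\tau_0+h}L\,d\tau-L(\tau_*)\ge\langle w^2\rangle-2\pi\omega(h).$$

On the right side every distance is at most $\omega(h)$. If $j$ is not retired during $(\tau,\tau+h]$, its distance is also at most $h\hat w_j(\tau)$. We distinguish three kinds of terms.

- Terms whose label is retired within time $h$ contribute at most $\frac{\omega(h)}h(Rh+g(R))\le2R\,\omega(h)$, because each label is retired at most once.
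- Terms with $w_j>M$ contribute at most $\frac{\omega(h)}h\frac{L_0}M$. This tends to zero, because $h\ge R_1^{-4}$.
- The remaining terms contribute at most $\langle\hat w\,w\mathbf 1_{w\le M}\rangle\le\langle w^2\rangle-\frac12\langle w^2\mathbf 1_{w>M}\rangle$.

Cancelling $\langle w^2\rangle$ and using (19), we obtain $\limsup_N\langle w^2\mathbf 1_{w>M}\rangle\le C\sqrt\eta$. Now let $\eta\to0$. ∎

## Appendix 3: Proof of Lemma 2

Recall that $M=\delta^{-1/4}\le N^{1/8}$. Put $m_i=\min(k_i,M)$ and define an entropy by
$$H=\sum_iF(\kappa_i),\qquad F(\kappa)=\int_0^\kappa(M-N\sin u)_+\,du.$$
On $[0,\pi]$ we have $0\le F\le\pi M^2/N$, so $0\le H\le\pi M^2$. Between events, (2) and summation by parts give
$$H'=\sum_i\frac{(m_{i+1}-m_i)(k_{i+1}-k_i)}{l_i}\ge\sum_i\frac{(m_{i+1}-m_i)^2}{l_i}.$$

A split creates a vertex of angle zero and does not change $H$. A merger of $j\ge2$ vertices lowers $H$ by at most $j\pi M^2/N\le2(j-1)\pi M^2/N$. Fewer than $N$ agents are ever lost, so
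$$\int_I\sum_i\frac{(m_{i+1}-m_i)^2}{l_i}\,d\tau\le3\pi M^2.$$

Let $O(\tau)$ be the largest oscillation of $m_i$ over the vertices of a single block. Each block has length at most $3\delta$, so Cauchy–Schwarz gives
$$\int_IO^2\,d\tau\le9\pi\delta M^2\to0.$$

If a vertex of $B$ has $w_i\le M$, then $m_i=k_i$ and $N\kappa_i-k_i\le N\kappa_i^3/6\le M^3/N^2$. Hence
$$0\le N\kappa_i-v_B\le O+M^3/N^2.$$
If instead $w_i>M$, then $(N\kappa_i-v_B)^2\le\frac{\pi^2}4w_i^2$, and Fact 3 applies. Each vertex occurs twice in the sum of Lemma 2, and there are at most $N$ vertices. The lemma follows. ∎

## Appendix 4: Proof of Lemma 3

For any two convex bodies $K$ and $G$,
$$\Theta_K(\operatorname{int}G)+\Theta_G(\operatorname{int}K)\le2\pi. \tag{21}$$
If their interiors are disjoint, both terms vanish. Otherwise, by locality, they are the $\Theta_{K\cap G}$-measures of two disjoint sets.

For $x\in G_0$ define the exit times
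$$u(x)=\max\{\tau\le\tau_1:x\in\bar K_\tau\},\qquad g(x)=\sup\{\tau<\tau_2:x\in G_\tau\}.$$
Let $Q$ be the union of the boundaries $\partial\bar K_\tau$ over rational $\tau$. It has measure zero. If $x\notin Q$ and $u(x)>\tau$, then $x\in\operatorname{int}\bar K_\tau$.

Fix $s<\min(\tau_1,\tau_2)$. Choose $0<\sigma<\tau_2-s$ with $m\{u=g-\sigma\}=0$; this excludes only countably many values. Up to a null set, $G_\sigma\setminus(\bar K_s\cap G_{s+\sigma})$ consists of two parts.

- On the first part $u<g-\sigma$, and this part lies in $\Omega\setminus\bar K_s$. A point of $\partial\bar K_\tau$ with $u<g-\sigma$ belongs to $\operatorname{int}G_{\tau+\sigma}$. So the measure of this part is at most $\int_0^s\Theta_{\bar K_\tau}(\operatorname{int}G_{\tau+\sigma})\,d\tau$.
- On the second part $g-\sigma<u$ and $x\notin Q$, and this part lies in $G_\sigma\setminus G_{s+\sigma}$. Its points on $\partial G_{\tau+\sigma}$ belong to $\operatorname{int}\bar K_\tau$. So its measure is at most $\int_0^s\Theta_{G_{\tau+\sigma}}(\operatorname{int}\bar K_\tau)\,d\tau$.

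Adding the two bounds and using (21), we get
$$m(\bar K_s\cap G_{s+\sigma})\ge m(G_\sigma)-2\pi s=m(G_{s+\sigma}).$$
The density of $m$ is positive in the interior of $\Omega$, so $G_{s+\sigma}\subset\bar K_s$. Letting $\sigma\to0$ proves the lemma. ∎
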